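# The TAP diagrams as entropies: $k$-body descriptions of the spherical $p$-spin SG model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter we ask how well the states of the spherical $p$-spin spin glass ($p\ge3$, zero field) can be imitated by extensive Hamiltonians with at most $k$-body couplings. For almost all stable TAP states of any energy strictly between the ground state and the threshold, we prove that the entropy drop from order $k-1$ to order $k$ equals the diagram with $k$ propagators in the Crisanti–Sommers expansion. The Gibbs measure behaves differently. Above $T_{\rm RSB}$ no order $k<p$ improves extensively on the uniform distribution, while for even $p$ the pair entropy falls discontinuously at $T_{\rm RSB}$. At sufficiently low temperature we compute every order, except $k=3$ for odd $p\ge5$. There the last diagram is multiplied by an explicit function of the weights of the states, so these entropies are extensive but not self-averaging.

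---

The low temperature phase of a mean field spin glass (SG) is usually described through its states, and each state through its magnetizations. These are only the first moments of a probability distribution. The rest of its structure lies in the correlations of two, three and more spins, and the free energy does not say how it is shared among them.

For the spherical $p$-spin model [1], Crisanti and Sommers [2] expanded the free energy in the magnetizations $m_i$ and the propagator $G_{ij}$. They found that only diagrams with two vertices survive for $N\to\infty$. At self-overlap $q$, the diagram with $j$ propagators contributes to $N^{-1}\ln Z$ the amount

$$d_j=\frac{\beta^2}{4}\binom pj q^{p-j}(1-q)^j .\tag{1}$$

We write $\Delta_k=\sum_{j=2}^k d_j$, with $\Delta_1=0$. The full sum $\Delta_p$ is the reaction term of the TAP free energy [3]. Much of this picture has since been proved: the free energy [4], the complexity [5,6], the structure of the Gibbs measure at low temperature [7] and the TAP representation [8,9]. In these results the diagrams appear only through their sum. It seems not to have been asked whether a single $d_j$ measures a property of the state.

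Information theory has an expansion with the same labels [10,11]. Let $s_k$ be the largest entropy per spin compatible with all the correlations of at most $k$ spins. The difference $s_{k-1}-s_k$ is called the connected information of order $k$. Merchan and Nemenman [12] studied the lowest orders numerically in small Ising $p$-spin systems, but we know of no calculation of the hierarchy in the thermodynamic limit. The difficulty is that the best $k$-body model has about $N^k$ couplings, all of which may be tuned to the sample.

In this letter we show that, for extensive $k$-body models, the two expansions agree term by term. A typical TAP state has

$$s_k=\tfrac12\ln(1-q)-\Delta_k ,\qquad 1\le k\le p .\tag{2}$$

The Gibbs measure above $T_{\rm RSB}$ has instead $s_k=0$ for all $k<p$. For even $p$ its pair entropy jumps at $T_{\rm RSB}$, although the thermodynamic entropy is continuous. At sufficiently low temperature we find

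$$s_k=\tfrac12\ln(1-q)-\Delta_{k-1}-Y_k\,d_k \tag{3}$$

for $k=2$ and $4\le k<p$, with $k$ even when $p$ is even. Here $Y_k$ is a sample dependent number, given in (24). The reason for (3) is that a $k$-body Hamiltonian can spend one spin of each coupling on recognizing the state. It can therefore use different interactions in different states up to order $k-1$, but its interaction of order $k$ must serve them all.

The model has $N$ real spins with $|\sigma|^2=N$. We take $p\ge3$ and use the rotation invariant form of the Hamiltonian,

$$H(\sigma)=-(2N^{p-1})^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\tag{4}$$

with independent standard Gaussian couplings. We denote by $\omega$ the uniform probability on the sphere at hand, by $\mu\propto e^{-\beta H}\omega$ the Gibbs measure, and by $\mathbb E$ the disorder average. Overlaps are denoted by $R$ and relative entropy by $D(\cdot\|\cdot)$. The static transition occurs at $T_{\rm RSB}$, the ground state energy per spin is $E_{\rm RSB}$, and the threshold is $E_c=-\sqrt{2(p-1)/p}$.

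A stable TAP solution of class $E<E_c$ is $m=\sqrt q\,\hat m$, where $\hat m$ is a minimum of $H$ on the sphere with energy per spin $E$, and

$$\frac{E}{E_c}=\frac{\theta+\theta^{-1}}2,\qquad \theta=\beta\sqrt{\frac{p(p-1)}2}\;q^{p/2-1}(1-q)<1,\qquad q\ge1-\frac2p .\tag{5}$$

In the notation of [2], $\theta=z/z_c$. The corresponding *state* is $\mu$ conditioned on $\sigma\cdot\hat m=N\sqrt q$.

Call a polynomial $K$ *admissible* if it has degree at most $k$ and $|K|\le LN$ on the sphere. For a probability $\pi$ define

$$S_{k,L}(\pi)=\inf_{K\ \rm admissible}\Big[\ln\int e^{K}d\omega-\langle K\rangle_\pi\Big].\tag{6}$$

This is the cross entropy of the best $k$-body model. Without the bound on $K$, (6) is the Lagrange dual of the maximum entropy problem of [10,11]. The bound requires the model to be extensive, and we remove it after the thermodynamic limit. Precisely, we say that $\pi$ has *$k$-body entropy* $s_k$ if for every fixed $L\ge C$

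$$|S_{k,L}(\pi)/N-s_k|\le C/L+o(1).\tag{7}$$

The constants $C,c>0$ depend only on $p$, $T$ and $E$. The symbols $o$ and $O$ refer to $N\to\infty$, and for random quantities they hold in probability.

We begin with some geometry. Fix $M$ orthogonal vectors $m_a$ with $|m_a|^2=Nq$. Write $\sigma=\sum_a y_am_a+\sqrt{1-q}\,v$, where $v$ lies in their orthogonal complement $\mathbb R^n$ and $n=N-M$. Then

$$-\beta H(m_a+\sqrt{1-q}\,v)=-\beta H(m_a)+\sum_{j=1}^pA_{a,j}\cdot v^{\otimes j}.\tag{8}$$

Comparing covariances shows that $A_{a,j}$ is a centred Gaussian symmetric tensor, with covariance $2d_jN^{1-j}$ times the identity. Different $j$ are independent, and for $j<p$ so are different $a$. Tensors carry the Euclidean product and norm, and operators the operator norm.

An admissible $K$ splits into an even and an odd part, each bounded by $LN$. Multiplying their terms by powers of $|\sigma|^2/N$, we make these parts homogeneous, of degrees $k$ and $k-1$ in some order. By polarization, the part of degree $j$ has norm at most $CLN^{1-j/2}$ as a multilinear form. With this extension $K$ is $CL\sqrt N$-Lipschitz for $|\sigma|^2\le2N$, and

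$$K(m_a+\sqrt{1-q}\,v)=\sum_{j=0}^kK_{a,j}\cdot v^{\otimes j},\qquad \|K_{a,j}\|\le CL\sqrt N\quad(j\ge1).\tag{9}$$

Indeed $K_{a,j}$ has at most $N^{j-1}$ rows, each of length at most $CLN^{1-j/2}$. An error $o(\sqrt N)$ in the moments of $v$ therefore changes $\langle K\rangle$ by $o(N)$, uniformly in $K$. Note that the top coefficient $K_{a,k}$ does not depend on $a$.

Under $\omega$ the variables $y$ and $v$ have the respective densities

$$e^{o(N)}(1-q|y|^2)^{(n-2)/2},\qquad e^{o(N)}\Big(\frac{1-q}{2\pi e}\Big)^{N/2}\Big(1-\frac{(1-q)|v|^2}N\Big)^{(M-2)/2},$$

and given either one, the other is uniform on a sphere. We shall use three consequences.

First, let $M\ge2$ and let $\rho$ be a density on a shell $|v|^2=N+o(N)$. Its *lift* $\hat\rho$ at $m_a$ is obtained by drawing $v$ from $\rho$, and then $y$ uniformly within an angle $1/N$ of the positive $a$-th axis. The resulting $\sigma$ is within $o(\sqrt N)$ of $m_a+\sqrt{1-q}\,v$, and

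$$-D(\hat\rho\|\omega)=\tfrac N2\ln(1-q)+h(\rho)+o(N),\qquad h(\rho)=-\int\rho\ln\rho-\tfrac N2\ln(2\pi e).\tag{10}$$

Second, for $M\ge2$ and any positive matrix $G$, a Gaussian integral gives

$$\ln\int e^{-v\cdot G^{-1}v/2}\,d\omega(\sigma)\le\tfrac N2\ln(1-q)+\tfrac12\ln\det G-\tfrac N2+o(N).\tag{11}$$

Third, $y$ can be pinned. Let $\mathcal Y$ be a finite set of unit vectors, let $\Pi(y)\ge c\,{\rm dist}(y,\mathcal Y)^2$, and let $K_0(y,v)$ be $C\sqrt N$-Lipschitz in $\sigma$. Then

$$\ln\int e^{K_0-\Lambda N\Pi}d\omega\le\tfrac N2\ln(1-q)+\max_{y\in\mathcal Y}\ln\int_{|v|^2=N}e^{K_0(y,v)}d\omega(v)+\frac{CN}\Lambda+o(N).\tag{12}$$

To see this, move $y$ a distance $t$ away from $\mathcal Y$. Both $K_0$ and the logarithm of the density of $y$ rise by at most $CtN$, and $Ct-c\Lambda t^2\le C'/\Lambda$.

We now turn to a single state. On the sphere $|v|^2=N$ in dimension $N-1$ or $N$, let $X=\sum_{j=2}^pX_j$, where $X_j=A_j\cdot v^{\otimes j}$ is distributed as in (8). The covariance of $X$ is $N\xi(R)$, with $\xi(r)=2\sum_{j\ge2}d_jr^j$. Assume that

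$$\xi''(0)<1,\qquad \xi(r)+r+\ln(1-r)<0\quad(0<r<1).\tag{13}$$

For $q=0$ this is the condition $T>T_{\rm RSB}$ [4]. It also holds for every solution of (5), because there

$$\xi''(r)=\theta^2\Big(1+\frac{1-q}q\,r\Big)^{p-2}\le\theta^2e^{2r}<(1-r)^{-2}.$$

Put $W=e^{X-N\Delta_p}$, $Z=\int W d\omega$ and $\pi=W\omega/Z$. We first prove that, for every $l$,

$$\mathbb E|\ln Z|\le C,\qquad \mathbb E\langle|R|^l\rangle_{\pi\otimes\pi}\le C_lN^{-l/2}.\tag{14}$$

Since $\xi''(0)<1$, for small $\delta$ and $\lambda$ the quantity

$$I=\iint_{|R|\le\delta}e^{\lambda NR^2}W(v)W(v')\,d\omega\,d\omega$$

has bounded mean. Call $v$ typical if $\int_{|R|>\delta}W(v')d\omega(v')\le e^{-cN}$. Split $Z=Z'+Z''$ into the contributions of typical and atypical points. Huang and Sellke proved that (13) implies $\mathbb EZ''\le e^{-cN}$ for small $c=c(\delta)$ [9, Proposition 3.1]. In dimension $N-1$ our covariance differs from theirs by a factor $1+O(1/N)$, which does not affect this exponential estimate.

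The pairs with $|R|>\delta$ contribute at most $(e^{-cN}+Z'')Z$ to $Z^2$. Moreover $Z'^2\le I+e^{-cN}Z'$, so $\mathbb EZ'^2\le C$, while $\mathbb EZ'\to1$. By the Paley–Zygmund and Markov inequalities, there is a set of couplings of probability at least $c$ on which $Z\ge\frac12$, $I\le C$ and $Z''\le e^{-cN/2}$. On this set the gradient of $\ln Z$ in the standardized couplings has squared length $N\langle\xi(R)\rangle\le C$.

We now use an argument of Talagrand [13]. By convexity, $\ln Z$ is everywhere at least $-\ln2$ minus $C$ times the distance to this set. Gaussian concentration then gives $\mathbb P(\ln Z\le-t)\le Ce^{-ct^2}$. Together with $\mathbb EZ=1$, this is the first bound in (14). Next, decrease $\lambda$ so that $\lambda\le c$. For $t\le N$ and $Z\ge e^{-\lambda t/4}$,

$$\langle 1_{NR^2\ge t}\rangle\le e^{-\lambda t/2}I+e^{\lambda N/4}(e^{-cN}+Z'').$$

Hence $\mathbb E\langle1_{NR^2\ge t}\rangle\le Ce^{-ct}$, which gives the second bound.

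It follows that the low moments of $\pi$ hardly feel the couplings of higher order. Let $\bar\pi$ be the average of $\pi$ over $A_{k+1},\dots,A_p$, with the other tensors fixed. For $j\le k$, the Gaussian Poincaré inequality and (14) give

$$\mathbb E\|\langle v^{\otimes j}\rangle_\pi-\langle v^{\otimes j}\rangle_{\bar\pi}\|^2\le\sum_{l>k}2d_lN^{1+j}\,\mathbb E\langle R_{12}^j(R_{12}^l-R_{14}^l-R_{32}^l+R_{34}^l)\rangle\le C\sqrt N .\tag{15}$$

By (9), $\langle K\rangle_\pi-\langle K\rangle_{\bar\pi}=O(LN^{3/4})$ simultaneously for all admissible $K$, however they depend on the sample.

Write $X_{\le k}=\sum_{j=2}^kX_j$, and let $\mathbb E'$ be the average that defines $\bar\pi$. For every fixed $K$, two applications of Jensen's inequality give

$$\langle K-X_{\le k}\rangle_{\bar\pi}\le\mathbb E'\ln\langle e^{K-X_{\le k}}\rangle_\pi\le\ln\int e^Kd\omega-N\Delta_k-\mathbb E'\ln Z .$$

Weighting the disorder by $W(v)$ makes $X_j(v)$ Gaussian with mean and variance $2d_jN$. Hence $\mathbb E[Z\langle|X_j/N-2d_j|\rangle_\pi]\to0$. By (14), $\langle X_j\rangle_\pi/N\to2d_j$ in probability. The convergence also holds in $L^1$, since $\sup|X_j|/N$ is bounded in $L^2$, and so it passes to $\bar\pi$. We obtain, uniformly in admissible $K$,

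$$\ln\int e^Kd\omega(v)-\langle K\rangle_\pi\ge-N\Delta_k-o(N).\tag{16}$$

The choice $K=X_{\le k}$ attains this bound, because $\mathbb E\int e^{X_{\le k}}d\omega=e^{N\Delta_k}$.

For $q=0$ this settles the problem. For a state we take $M=1$ and return to the full sphere. Restricting the integral in (6) to $|y-1|\le1/N$ turns (16) into the lower bound in (2). For $k\ge2$ the upper bound follows from (12), with $K_0=X_{\le k}$, $\Pi=(y-1)^2$ and $\Lambda=cL$. For $k=1$ it is attained by a field parallel to $m$.

It remains to place $\hat m$ at a stationary point. In the Kac–Rice formula one conditions on the value of $H$ and on $A_1=0$, and these are independent of $A_2,\dots,A_p$. One then weights by $|\det\mathcal H|$, where the Hessian $\mathcal H$ is a shifted GOE matrix [5]. Uniformly over energies per spin at most $E<E_c$,

$$\mathbb E\,(\det\mathcal H)^2\le C\,(\mathbb E|\det\mathcal H|)^2 .\tag{17}$$

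Indeed, let $\lambda_i$ be the eigenvalues of $\mathcal H$ and put $f=\sum_i\ln\max(|\lambda_i|,\epsilon)$. This is an $O(1/\epsilon)$-Lipschitz function of standard Gaussians. We always have $|\det\mathcal H|\le e^f$, and for small $\epsilon$ equality holds with probability tending to one. Gaussian concentration of $f$ now gives (17).

By Cauchy–Schwarz, an event of vanishing probability for $A_2,\dots,A_p$ thus accounts for a vanishing fraction of the mean number of stationary points. For $E_{\rm RSB}<E<E_c$, the number of stationary points with $H\le NE$ divided by its mean tends to one [6]. Almost all of them are minima of energy $NE+o(N)$ [5]. We have proved the following.

**Theorem 1.** *Let $E_{\rm RSB}<E<E_c$, and let $T$ be any temperature at which (5) has a solution $q$. With probability tending to one, the states around all but a vanishing fraction of the minima with $H\le NE$ have the $k$-body entropies (2). In particular $s_{k-1}-s_k=d_k$ for $2\le k\le p$. For $T>T_{\rm RSB}$ the Gibbs measure has $s_k=0$ for $k<p$, and $s_p=-\beta^2/4$.*

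The hierarchy of the Gibbs measure therefore shows nothing at the dynamical transition. It does detect the static one.

Let $p$ be even and $T<T_{\rm RSB}$. Let $q$ and $0<x<1$ be the overlap and the breaking parameter of the one step solution. Then $|R|$ concentrates on $\{0,q\}$ [14]. The limiting free energy is differentiable in $\beta$, and $\mathbb E\langle R^p\rangle\to(1-x)q^p$ [4]. Consequently the Ghirlanda–Guerra identities hold for $R^p$ [15]: for bounded functions $F$ of $l$ replicas,

$$l\,\mathbb E\langle FR_{1,l+1}^p\rangle=\mathbb E\langle F\rangle\,\mathbb E\langle R_{12}^p\rangle+\sum_{i=2}^l\mathbb E\langle FR_{1i}^p\rangle+o(1).\tag{18}$$

Call two replicas linked if $|R|>q/2$. Suppose that $b$ of the replicas $2,\dots,l$ are linked to the first. By (18), the next one is linked to it with limiting conditional probability $(b+1-x)/l\ge(1-x)/l$. Hence $b\to\infty$ in probability as $l\to\infty$.

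The average of these $b$ replicas, taken with suitable signs, has overlap $q+o(1)$ with the first. Its squared length is at most $N(q+1/b+o(1))$. The projection of the first replica on the span of the others therefore has squared length at least $Nq^2/(q+1/b)-o(N)$.

It follows that for every $\epsilon>0$ there is an $M$ with the following property. With probability at least $1-\epsilon$, some subspace of dimension $M$ gives $\langle|v|^2\rangle_\mu\le(1+\epsilon)N$. Taking $K=-|v|^2/2$ and using (11), we obtain:

**Theorem 2.** *For even $p$, every $T<T_{\rm RSB}$ and every $L\ge C$,*

$$S_{2,L}(\mu)/N\le\tfrac12\ln(1-q)+o(1).$$

*Since $q$ does not vanish as $T\uparrow T_{\rm RSB}$, the pair entropy is discontinuous there.*

To find the exact values we must treat several states at once. We need measures whose entropy and moments are both known, including the case of anisotropic couplings. They are provided by the following construction.

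Let $G$ have spectrum in $[1/\kappa,\kappa]$ and trace $N+o(N)$. Let $\gamma$ be the centred Gaussian law with covariance $G$. The shell $B=\{||v|^2-{\rm Tr}\,G|\le N^{3/4}\}$ has $\gamma(B)\ge1-e^{-c\sqrt N}$. Let $A_3,\dots,A_p$ be independent centred Gaussian symmetric tensors with covariances $N^{1-j}\Sigma_j$. Suppose that $N^{-j}v^{\otimes j}\cdot\Sigma_jv^{\otimes j}\to2b_j$ in $\gamma$-probability. With Wick ordering relative to $\gamma$, put

$$\tilde X_j=A_j\cdot{:}v^{\otimes j}{:},\qquad c_j(v,v')=\mathbb E\tilde X_j(v)\tilde X_j(v'),\qquad W_l=1_B\exp\sum_{j=3}^l\big[\tilde X_j-\tfrac12c_j(v,v)\big].$$

Finally let $Z_l=\int W_ld\gamma$, $\rho^{(l)}=W_l\gamma/Z_l$ and $\rho=\rho^{(p)}$.

**Lemma.** *Suppose that all $\|\Sigma_j\|\le\epsilon_0$, a small constant depending only on $p$ and $\kappa$. Then for $3\le k\le p$ and $1\le j\le k$,*

$$\langle v^{\otimes j}\rangle_\rho-\langle v^{\otimes j}\rangle_{\rho^{(k-1)}}=\delta_{jk}\,k!\,G^{\otimes k}A_k+o(\sqrt N),\qquad\|\langle v^{\otimes j}\rangle_\rho\|=O(N^{j/4}),\tag{19}$$

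$$\langle A_k\cdot v^{\otimes k}\rangle_\rho=2b_kN+o(N),\qquad h(\rho)=\tfrac12\ln\det G-N\sum_{l=3}^pb_l+o(N).\tag{20}$$

*In particular, by the case $k=3$, $\rho$ has mean $o(\sqrt N)$ and second moment $G+o(\sqrt N)$.*

*Proof.* In this proof the constants depend only on $p$ and $\kappa$. On $B$ we have ${:}v^{\otimes j}{:}=v^{\otimes j}+O(N^{(j-1)/2})$. For fixed $v\in B$, $c_j(v,\cdot)$ is thus a Gaussian chaos of order $j$ with $L^2$ norm at most $C\epsilon_0N^{1-j/2}$. Also $|c_j|\le C\epsilon_0N$ on $B\times B$. By hypercontractivity [16], its $L^r$ norm on $B\times B$ obeys

$$\|c_j\|_r\le C\epsilon_0\min(r^{j/2}N^{1-j/2},\,N)\le C\epsilon_0r .$$

Put $t=\sum_j|c_j|$. For small $\epsilon_0$ the integral of $e^{8t}$ over $B\times B$ is then bounded. This gives $\mathbb E\|\int v^{\otimes j}W_ld\gamma\|^2\le CN^{j/2}$.

Let $Q=W_p-W_{k-1}-1_B\tilde X_k$. On $B\times B$,

$$\mathbb E\,Q(v)Q(v')=e^{\sum_{l\le p}c_l}-e^{\sum_{l<k}c_l}-c_k .$$

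The modulus of this expression is at most $e^t\big(t\sum_{l\ge k}|c_l|+\sum_{l>k}|c_l|\big)$, whose $L^2$ norm is $O(N^{(1-k)/2})$. Since $\|(v\cdot v')^j\|_2=O(N^{j/2})$, we get

$$\mathbb E\Big\|\int v^{\otimes j}Q\,d\gamma\Big\|^2\le CN^{(1+j-k)/2},\qquad 0\le j\le k .$$

By Wick's theorem $\int v^{\otimes j}\tilde X_kd\gamma=\delta_{jk}k!\,G^{\otimes k}A_k$, which is $O(\sqrt N)$. The part of this integral outside $B$ is smaller than any power of $N$.

The case $j=0$ gives $Z_p-Z_{k-1}=O(N^{(1-k)/4})$ for each $k$, and hence $Z_l\to1$ for all $l$. Replacing $Z_p$ by $Z_{k-1}$ therefore changes a moment of order $j\le k$ by $O(N^{1/4})$. This proves (19).

For (20), weight the tensors by $W_p(v)$ as before. Then $\tilde X_l(v)$ and $A_l\cdot v^{\otimes l}$ become Gaussian with variance $O(N)$. Their means, like $c_l(v,v)$, equal $2b_lN+o(N)$ in $L^1(1_B\gamma)$. As $Z_p\to1$, all three have $\rho$-average $2b_lN+o(N)$. By (19), $\langle v\cdot G^{-1}v\rangle_\rho=N+o(N)$. Inserting these averages in $\ln\rho$ gives $h(\rho)$. $\square$

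We apply the Lemma to the expansion (8) at $M\ge2$ fixed centres. From now on $q$ and $\theta$ belong to the class $E_{\rm RSB}$. Then $\theta$ does not depend on temperature, $d_2=\theta^2/4$, and $d_j=O(T^{j-2})$ as $T\to0$. Define

$$G_a=(1+\theta^2-2A_{a,2})^{-1}.\tag{21}$$

This is the usual TAP form of the propagator; for a rigorous instance in the Sherrington–Kirkpatrick model see [17].

The matrices $2A_{a,2}/\theta$ are independent GOE matrices. Their norms tend to $2$, and their joint normalized traces converge to those of free standard semicircular variables $\zeta_a$ [18]. We denote the limiting trace by $\tau$, and under $\tau$ we read $G_a$ as $(1+\theta^2-\theta\zeta_a)^{-1}$. The semicircle law gives $\tau(G_a)=1$ and $\tau(\ln G_a)=-2d_2$. We condition on these matrices and take $\kappa=2(1-\theta)^{-2}$.

At low $T$ the Lemma applies to $G_a$ and $A_{a,3},\dots,A_{a,p}$, with $b_j=d_j$. Call the resulting density $\rho_a$. With $X_a=\sum_{j\ge2}A_{a,j}\cdot v^{\otimes j}$, equations (19)–(21) give $\langle X_a\rangle_{\rho_a}=2N\Delta_p+o(N)$ and $h(\rho_a)=-N\Delta_p+o(N)$. Thus

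$$\langle X_a\rangle_{\rho_a}+h(\rho_a)=N\Delta_p+o(N).\tag{22}$$

Fix weights $w_a\ge0$ with sum one, and let $\rho_w=\sum_aw_a\hat\rho_a$. For even $p$ we symmetrize $\rho_w$ under $\sigma\to-\sigma$. By convexity only even $K$ then matter in (6), so that $s_1=0$ and $s_{2l+1}=s_{2l}$. For odd $p$ the mean of $\rho_w$ is $\sum_aw_am_a+o(\sqrt N)$, and optimizing a linear field gives $s_1=\frac12\ln(1-q\sum_aw_a^2)$.

For the other orders we construct a second mixture which no admissible $K$ can tell from $\rho_w$. When $k=2$, we take every $\nu_a$ to be the Gaussian with covariance $\bar G=\sum_aw_aG_a$, conditioned on its shell. When $4\le k<p$, we set

$$\mathsf P=\sum_aw_aG_a^{\otimes k},\qquad \mathsf Q=\sum_aw_a^2(G_a^2)^{\otimes k},\qquad \bar A=\mathsf P^{-1}\sum_aw_aG_a^{\otimes k}A_{a,k}.\tag{23}$$

The tensor $\bar A$ is Gaussian with covariance $N^{1-k}\Sigma$, where $\Sigma=2d_k\mathsf P^{-1}\mathsf Q\mathsf P^{-1}$. Its norm satisfies $\|\Sigma\|\le2d_k\kappa^{4k}$, which is small at low $T$ uniformly in $M$ and $w$. We let $\nu_a$ be the density that the Lemma assigns to $G_a$ and $A_{a,3},\dots,A_{a,k-1},\bar A,0,\dots,0$.

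To find its entropy, put $V(v)=N^{1-k}v^{\otimes k}\cdot\Sigma v^{\otimes k}$ and let $\gamma_a$ be the Gaussian with covariance $G_a$. Approximate $\mathsf P^{-1}$ by polynomials in $\mathsf P$. This approximates $\Sigma$ in norm, uniformly in $N$, by fixed linear combinations of operators $O^{\otimes k}$, where $O$ is a product of the matrices (21). For each such term, $v\cdot Ov/N\to\tau(OG_a)$ under $\gamma_a$. Hence $V/N\to2b^{(a)}$, with $2b^{(a)}=\tau^{\otimes k}(\Sigma\,G_a^{\otimes k})$.

By (20), $h(\nu_a)=-N(\Delta_{k-1}+b^{(a)})+o(N)$. We therefore define

$$Y_2=-\frac1{2d_2}\,\tau\Big(\ln\sum_aw_aG_a\Big),\qquad Y_k=\tau^{\otimes k}(\mathsf P^{-1}\mathsf Q)\quad(k\ge4).\tag{24}$$

In both cases

$$\sum_aw_ah(\nu_a)=-N(\Delta_{k-1}+Y_kd_k)+o(N).\tag{25}$$

By (19), the moments of $\rho_a$ and $\nu_a$ of order below $k$ agree up to $o(\sqrt N)$. At order $k$ they differ, to the same accuracy, by $G_a-\bar G$ if $k=2$ and by $k!\,G_a^{\otimes k}(A_{a,k}-\bar A)$ if $k\ge4$. The $w$-average of this difference is zero. Since the top coefficient in (9) is the same for all $a$,

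$$\sum_aw_a\langle K\rangle_{\hat\rho_a}=\sum_aw_a\langle K\rangle_{\hat\nu_a}+o(N)\tag{26}$$

uniformly in admissible $K$. Now average the inequality $\ln\int e^Kd\omega\ge\langle K\rangle_{\hat\nu_a}-D(\hat\nu_a\|\omega)$ over $a$, and use (10), (25) and (26). This shows that $S_{k,L}(\rho_w)/N$ is at least the right side of (3), up to $o(1)$.

For $k=2$ the matching upper bound follows from (11), with $K=-v\cdot\bar G^{-1}v/2$. For $k\ge4$ there is one more effect. The common tensor $\bar A$ is anisotropic, so it generates a self-energy which must be cancelled separately in each state.

Let $\tau_a(O)=N^{-1}{\rm Tr}(OG_a)$, and put

$$\Xi_a=k\,({\rm id}\otimes\tau_a^{\otimes(k-1)})(\Sigma),\qquad U_a=\tfrac12(V-v\cdot\Xi_av).$$

Then $\nabla U_a=o(\sqrt N)$ in $L^2(\gamma_a)$. For a term $O^{\otimes k}$ this follows from

$$\nabla\big[N^{1-k}(v\cdot Ov)^k\big]=k\,(v\cdot Ov/N)^{k-1}(O+O^{\sf T})v ,$$

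and it extends to $\Sigma$ by the norm approximation above.

On the ball $|v|^2\le2N$, the Hessian of $U_a$ is bounded by $\|\Sigma\|$ times a constant depending only on $k$. At low $T$ it is thus at most $1/(2\kappa)$. Let $\gamma_a'$ be $\gamma_a$ conditioned on this ball. The measure proportional to $e^{U_a}\gamma_a'$ is uniformly log-concave. Its logarithmic Sobolev inequality [19], applied to $\gamma_a'$, reads

$$\ln\langle e^{U_a}\rangle_{\gamma_a'}-\langle U_a\rangle_{\gamma_a'}\le C\langle|\nabla U_a|^2\rangle_{\gamma_a'}=o(N).\tag{27}$$

The trial Hamiltonian for state $a$ is

$$K_a(v)=\sum_{j=2}^{k-1}A_{a,j}\cdot v^{\otimes j}+\bar A\cdot v^{\otimes k}-\tfrac12v\cdot\Xi_av-\langle U_a\rangle_{\gamma_a'}-N\Delta_{k-1}.$$

For $|v|^2=N+O(1)$, the density of $\gamma_a$ is $(2\pi e)^{-N/2}\exp[A_{a,2}\cdot v^{\otimes2}-Nd_2+o(N)]$. Average $\int_{|v|^2=N}e^{K_a}d\omega$ over the tensors of order three and higher, and thicken the sphere to this shell. By (27) the result is at most $e^{o(N)}$. Markov's inequality and the Lemma now give

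$$\ln\int_{|v|^2=N}e^{K_a}d\omega\le o(N),\qquad\langle K_a\rangle_{\nu_a}=-h(\nu_a)+o(N).\tag{28}$$

We assemble the $K_a$ into one polynomial. Let $K_a^{(j)}$ be the part of $K_a$ of degree $j$. Put $t_j=2$ if $j$ is even and $j\le k-2$, and $t_j=1$ otherwise. Define

$$K_0=\bar A\cdot v^{\otimes k}+\sum_a\sum_{j<k}y_a^{t_j}K_a^{(j)}(v),\qquad \Pi=(|y|^2-1)^2+\sum_{a\ne b}y_a^2y_b^2 .$$

For odd $p$ add $\sum_ay_a^2(y_a-1)^2$ to $\Pi$. Both polynomials have degree at most $k$, and both are even when $p$ and $k$ are even. When $y$ is the $a$-th coordinate vector, $K_0=K_a$. The zero set $\mathcal Y$ of $\Pi$ consists of the coordinate vectors, together with their negatives if $p$ is even.

The constants in (12) can be taken independent of $M$. First, $\Pi\le C$. If $\Pi$ is small, then some $y_a^2\ge\frac12$, so that $\sum_{b\ne a}y_b^2\le\Pi$ and $|y_a^2-1|\le2\sqrt\Pi$. For odd $p$ the added term also forces $y_a>0$. Hence $\Pi\ge c\,{\rm dist}(y,\mathcal Y)^2$.

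Second, $|K_0|\le CN$ on the ball with probability tending to one. The terms with $t_j=2$ are bounded by $|y|^2\max_a|K_a^{(j)}|$. The remaining terms are centred Gaussian polynomials of variance at most $CN$, and the usual net bound applies to them. A polynomial of bounded degree obeying this bound is $C\sqrt N$-Lipschitz.

Thus $K=K_0-cLN\Pi$ is admissible for $L\ge C$. Equations (12), (26) and (28) give the upper bound. If $s_k(w)$ denotes the value found at each order, we have shown that

$$|S_{k,L}(\rho_w)/N-s_k(w)|\le C/L+o(1).\tag{29}$$

Both terms on the left are Lipschitz in $w$ for the $\ell^1$ distance, so (29) holds for all $w$ at once.

So far the centres were fixed, whereas the true ones depend on the sample. We remove this restriction by uniform concentration, in the spirit of [8]. Fix $\eta>0$. With probability tending to one the couplings have the following property. There are densities $\rho_a$ on a thin shell which satisfy (22) with error $\eta N$ and (29) with error $C/L+\eta$, and for which $\|\langle v^{\otimes j}\rangle_{\rho_a}\|\le N^{j/4}\ln N$.

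Keep these densities and move $J$ by a Euclidean distance at most $N^{3/4}$. Only (22) involves the couplings, and it changes by at most

$$C\sum_{j\ge2}N^{3/4}\,N^{(1-j)/2}\,N^{j/4}\ln N=o(N).$$

By Gaussian isoperimetry the property, with $2\eta$ in (22), fails with probability at most $e^{-cN^{3/2}}$. It therefore holds simultaneously on a $1/N$-net of orthonormal $M$-frames, which has $e^{O(N\ln N)}$ elements.

Order the minima of $H$ by depth as $\sigma^1,\sigma^2,\dots$, identifying antipodal minima and their surroundings when $p$ is even. Let $w_a$ be the Gibbs weight of the configurations whose nearest minimum is $\sigma^a$. For sufficiently low $T$, Subag proved the following [7].

(a) For fixed $a\ne b$, $H(\sigma^a)/N\to E_{\rm RSB}$ and $\sigma^a\cdot\sigma^b/N\to0$.

(b) For every $\epsilon>0$ there is an $M$ such that, with probability at least $1-\epsilon$ for large $N$, the bands $\sigma\cdot\sigma^a/N=\sqrt q+o(1)$ with $a\le M$ carry Gibbs weight at least $1-\epsilon$. Two replicas have $R^p\to q^p$ if they lie in the same band, and $R\to0$ otherwise.

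(c) $N^{-1}\ln\int e^{-\beta H}d\omega\to-\beta q^{p/2}E_{\rm RSB}+\frac12\ln(1-q)+\Delta_p$.

At each of these $M$ minima the Hessian is at least $p(E_c-E_{\rm RSB})/2$, with probability tending to one. This follows from the Kac–Rice formula and (17): the complexity vanishes at $E_{\rm RSB}$, while a lower GOE eigenvalue has exponentially small probability.

The third derivative of $H$ has norm $O(N^{-1/2})$ as a trilinear form. Hence $H$ is uniformly geodesically convex on a cap around $\sigma^a$, whose angular radius does not depend on $T$. The cap contains no other minimum, and at low $T$ the band lies within half its radius. Let $\mu_a$ be $\mu$ conditioned on this cap.

By (a), the net contains a frame with $|m_a-\sqrt q\,\sigma^a|=o(\sqrt N)$ for $a\le M$. For this frame $H(m_a)=Nq^{p/2}E_{\rm RSB}+o(N)$ and $A_{a,1}=o(\sqrt N)$. The lift $\hat\rho_a$ is supported in the cap, so (8), (10), (22) and (c) give

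$$D(\hat\rho_a\|\mu_a)\le D(\hat\rho_a\|\mu)\le2\eta N+o(N).$$

The transport inequality for the uniformly log-concave measure $\mu_a$ [19] then yields, for all admissible $K$,

$$|\langle K\rangle_{\mu_a}-\langle K\rangle_{\hat\rho_a}|\le CL\sqrt\eta\,N+o(N).\tag{30}$$

By (b), discarding the weight outside the $M$ caps changes $S_{k,L}/N$ by $O(L\epsilon)$ and $s_k(w)$ by $O(\epsilon)$. The constant $C$ in (29) does not depend on $M$. We may therefore let $\eta$ and $\epsilon$ tend to zero at fixed $L$, and (29) holds with $\mu$ in place of $\rho_w$.

Finally we identify the law of the weights. Identity (18) holds for odd $p$ as well. With (b), it says that replica $l+1$ joins a state already holding $b$ replicas with limiting probability $(b-x)/l$. The ranked weights thus converge in law, in $\ell^1$, to the Poisson–Dirichlet distribution with parameter $x$ [20].

The functions (24) are continuous and symmetric in $w$. They equal $1$ when a single weight equals one. They tend to $0$ with $\sum_aw_a^2$, because both $\tau[(\bar G-1)^2]$ and $\|\mathsf Q\|$ are at most $C\sum_aw_a^2$. Under the Poisson–Dirichlet law, the largest weight has positive probability of being arbitrarily near $1$, and also of being arbitrarily near $0$. Putting everything together we have:

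**Theorem 3.** *For each $p\ge3$ there is $T_0>0$ such that the following holds for $T<T_0$. Let $k=2$ or $4\le k<p$, with $k$ even if $p$ is even. The Gibbs measure has the $k$-body entropy (3), where $q$ and $\theta$ belong to the class $E_{\rm RSB}$ and $Y_k$ is given by (24) at the weights of the sample. The variable $Y_k$ converges in law to a limit which is not constant. For even $p$, $s_1=0$ and $s_{2l+1}=s_{2l}$. For odd $p$, $s_1=\frac12\ln(1-q\sum_aw_a^2)$.*

The proof also determines the spectrum of the matrix $G_{ij}=\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle$, of which the functional of [2] retains only the trace. Apply (19) and (30) to quadratic forms of bounded operator norm. Up to a matrix of bounded rank, $G_{ij}$ is then within an arbitrarily small multiple of $N$, in trace norm, of $(1-q)\sum_{a\le M}w_aG_a$. For $T<T_0$ its bulk eigenvalue distribution is therefore asymptotically that of the free sum $(1-q)\sum_aw_aG_a$, and it varies from sample to sample.

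Theorem 3 covers every order below $p$ when $p=3$ or $p$ is even. For odd $p\ge5$ the order $k=3$ remains open, because the potential $\Pi$ which separates the states is quartic. For $T_0\le T<T_{\rm RSB}$ our only result on the Gibbs measure is the bound of Theorem 2. We have not treated an external field, nor models $K$ which are more than extensive.

We close with the observation of Ref. [12] that pair models describe strongly coupled $p$-spin networks surprisingly well. In the spherical model with even $p$, the share of the information captured by pairs is zero above $T_{\rm RSB}$ and bounded away from zero just below it. For every $p\ge3$ this share tends to one as $T\to0$. Indeed, by (c) the true entropy is $\frac12\ln(1-q)-\Delta_p$, which diverges, while $s_2$ exceeds it by at most the bounded amount $\Delta_p$.

---

[1] A. Crisanti and H.-J. Sommers, Z. Phys. B **87**, 341 (1992).

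[2] A. Crisanti and H.-J. Sommers, *On the TAP approach to the spherical p-spin SG model*, arXiv:cond-mat/9406051.

[3] J. Kurchan, G. Parisi and M. A. Virasoro, J. Phys. I France **3**, 1819 (1993).

[4] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); W.-K. Chen, Electron. J. Probab. **18**, no. 94 (2013); E. Subag, arXiv:2101.04352.

[5] A. Auffinger, G. Ben Arous and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013).

[6] E. Subag, Ann. Probab. **45**, 3385 (2017).

[7] E. Subag, Invent. Math. **210**, 135 (2017).

[8] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. **173**, 1291 (2024).

[9] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[10] S. Amari, IEEE Trans. Inf. Theory **47**, 1701 (2001).

[11] E. Schneidman, S. Still, M. J. Berry and W. Bialek, Phys. Rev. Lett. **91**, 238701 (2003).

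[12] L. Merchan and I. Nemenman, J. Stat. Phys. **162**, 1294 (2016).

[13] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians* (Springer, 2003), Section 2.2.

[14] D. Panchenko and M. Talagrand, Ann. Probab. **35**, 2321 (2007).

[15] D. Panchenko, C. R. Math. **348**, 189 (2010); A. Auffinger and W.-K. Chen, Proc. Amer. Math. Soc. **146**, 1807 (2018).

[16] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[17] A. El Alaoui and J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, arXiv:2212.02445.

[18] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[19] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[20] J. Pitman, *Combinatorial Stochastic Processes* (Springer, 2006), Chapters 2 and 3.
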